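\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Alt}{\mathrm{Alt}}

\title{A Short Proof of Asymptotic Optimality in\\
Best-Arm Identification for Causal Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Shrivastava, Kawakami,
Komiyama, and Tian (2026): their Track-and-Stop algorithm for finding the
treatment with the largest expected natural direct potential outcome is
$\delta$-correct and almost surely asymptotically optimal. The algorithm, the
threshold, and the conclusions are unchanged. We write the information rate as a
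minimal cross-entropy minus an entropy, which makes its continuity elementary for
any set of alternatives. We then handle forced and tracking rounds with one
inequality. The proof uses no result from the bandit literature, and its only
probabilistic input is the strong law of large numbers. It also replaces the
uniform interior assumption by positivity.
\end{abstract}

\section{Introduction}

In causal mediation analysis, the effect of a treatment $X$ on an outcome $Y$ is
split into a part that passes through a mediator $Z$ and a part that does not
\citep{RG92,Pearl01}. The second part is measured through the \emph{natural direct
potential outcome} (NDPO) $Y_{x,Z_{x_0}}$. This is the outcome under treatment $x$
when the mediator behaves as it would under a reference treatment $x_0$.

In a causal bandit, a learner tries treatments one after another \citep{LLR16}.
\citet{SKKT26} asked how many trials are needed to find, with error probability at
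most $\delta$, the treatment with the largest expected NDPO. Building on the
Track-and-Stop method for best-arm identification (BAI) of \citet{GK16}, they
designed an algorithm called TaS-NDPO. They showed that it is $\delta$-correct and
that, as $\delta\to0$, its stopping time almost surely meets the constant in their
lower bound. Their proof is the only one we know of. The later analysis of
\citet{ASEK26} concerns a different sampling rule and a model with no direct effect.

That proof rests on seven lemmas, together with Berge's maximum theorem and two
results of \citet{GK16}. We give a self-contained proof with two short lemmas.

We first prove $\delta$-correctness by applying the method of types \citep{CT06}
directly to the adaptively collected counts. We then observe that the target
allocation and the stopping statistic are both read off one function. Up to an
entropy term, this function is an infimum of linear forms with nonnegative
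coefficients, and so it is continuous. Nothing about the geometry of the
alternatives is needed. Finally, we note that an over-sampled arm is eventually
never pulled, whether by forcing or by tracking, so the forced rounds need not be
counted. This last idea is well established in adaptive allocation
\citep{AGS08,GK16,QY23,YDK26}.

\section{Notation and Background}

There are $K\ge2$ arms, forming a set $\mathcal X$, and $M$ mediator values,
forming a set $\mathcal Z$. A baseline arm $x_0$ is fixed. An observation is a pair
$o=(z,y)\in\mathcal O:=\mathcal Z\times\{0,1\}$. We write $\Sigma_K$ for the set of
probability vectors on $\mathcal X$, $\KL$ for relative entropy, and $H$ for
entropy, with $0\log0=0$. Also,
$\kl(\delta,1-\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}$.

\paragraph{Causal mediation analysis.}
A \emph{model} is a tuple $Q=(Q_x)_{x\in\mathcal X}$ of distributions on
$\mathcal O$, where $Q_x$ is the law of $(Z,Y)$ under $do(X=x)$. Let $\mathcal S$
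be the set of all models. For $Q\in\mathcal S$, put
\begin{equation}
\theta_Q(x):=\sum_{z\in\mathcal Z}Q_x(1|z)\,Q_{x_0}(z),
\end{equation}
where $Q_x(z)$ is the marginal of the mediator and $Q_x(1|z)=Q_x(z,1)/Q_x(z)$. Any
fixed convention may be used when $Q_x(z)=0$. If $Y_{x,z}$ and $Z_{x'}$ are
independent for all $x,x',z$, then the true model $P$ satisfies
$\theta_P(x)=\mathbb E[Y_{x,Z_{x_0}}]$ \citep[Theorem~1]{SKKT26}. This gives
$\theta$ its causal meaning and plays no part in our proofs.

\paragraph{Best-arm identification.}
The learner knows a class $\mathcal P\subseteq\mathcal S$ that contains $P$. In
round $t$ it pulls an arm $X_t$ and receives a fresh observation from $P_{X_t}$. It
stops at a time $\tau_\delta$ and recommends an arm $\hat x(\tau_\delta)$. Its
target is an arm $x^\star$ that maximizes $\theta_P$.

\section{Sample Complexity Lower Bound}

We recall the constant against which the stopping time is measured.

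\begin{assumption}[Unique optimum]\label{ass:opt}
The function $\theta_P$ has exactly one maximizer $x^\star$.
\end{assumption}

For an arm $x$, weights $w\in\Sigma_K$, and a model $R\in\mathcal S$, define the
alternatives to $x$ and the \emph{information rate} by
\begin{align}
\Alt(x)&:=\{Q\in\mathcal P:\ \theta_Q(u)\ge\theta_Q(x)\text{ for some }u\ne x\},\\
F_x(w,R)&:=\inf_{Q\in\Alt(x)}\sum_{u\in\mathcal X}w_u\,\KL(R_u\Vert Q_u).
\end{align}
The characteristic time $T^\star(P)$ is given by
\begin{equation}\label{eq:char}
T^\star(P)^{-1}:=\sup_{w\in\Sigma_K}F_{x^\star}(w,P).
\end{equation}
For $\delta\le1/2$, an algorithm that errs with probability at most $\delta$
throughout $\mathcal P$ has
$\mathbb E_P[\tau_\delta]\ge T^\star(P)\,\kl(\delta,1-\delta)$
\citep[Theorem~2]{SKKT26}. This bound explains the word ``optimal''. We do not use
it below.

\section{The Track-and-Stop Algorithm for Causal Mediation Analysis}

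This section restates TaS-NDPO, which is Algorithm~1 of \citet{SKKT26}. As in their
analysis, the optimization problems are solved exactly. Ties are broken by fixed
rules, and our proofs hold for any such rules.

\subsection{Plug-in Estimates and Allocation}

Rounds $1,\dots,K$ pull each arm once. After $t\ge K$ rounds, let $N_x(t)$ be the
number of pulls of arm $x$, and let $N(t)=(N_x(t))_{x\in\mathcal X}$. The
\emph{cell count} $N_{x,z}(t)$ is the number of those pulls that gave mediator
value $z$, and $m_x(t):=\min_zN_{x,z}(t)$. Let $\hat P(t)\in\mathcal S$ consist of
the empirical distributions $\hat P_x(t)$ of the arms. The algorithm computes
\begin{equation}\label{eq:plugin}
\hat x(t)\in\argmax_{x\in\mathcal X}\theta_{\hat P(t)}(x),
\qquad
\hat w(t)\in\argmax_{w\in\Sigma_K}F_{\hat x(t)}\bigl(w,\hat P(t)\bigr).
\end{equation}

\subsection{Sampling Rule}

The rule has two schedules: $h(t)=\lceil t^a\rceil$ with $0<a<1$, and a
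nondecreasing $g(t)=o(h(t))$ that tends to infinity. In particular, $g(t)=o(t)$.
Round $t+1$, for $t\ge K$, goes as follows.

\paragraph{Competitor coverage.}
One arm $x'(t+1)$ is named the \emph{competitor}. Let $C_x(t)$ count how often $x$
has been named so far. If $\min_xC_x(t)<h(t)$, the competitor is an arm with the
smallest counter. Otherwise it is the hardest rival of $\hat x(t)$ in the inner
minimization in \eqref{eq:plugin}. We never use the choice made in this second case.

\paragraph{Cell-level forcing.}
Let $\mathcal D(t):=\{u\in\{x_0,\hat x(t),x'(t+1)\}:\ m_u(t)<g(t)\}$. If this set is
nonempty, $X_{t+1}$ is an arm $u\in\mathcal D(t)$ with the smallest $m_u(t)$.

\paragraph{D-tracking.}
If $\mathcal D(t)$ is empty, $X_{t+1}$ is an arm $u\in\mathcal X$ with the largest
$t\,\hat w_u(t)-N_u(t)$.

\subsection{Stopping Rule}

Put $\mathcal L_t(Q):=\sum_uN_u(t)\,\KL(\hat P_u(t)\Vert Q_u)$. The generalized
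likelihood ratio statistic, minimized over the rivals of $\hat x(t)$, is
\begin{equation}\label{eq:glr}
\Lambda(t):=\inf_{Q\in\Alt(\hat x(t))}\mathcal L_t(Q)
=t\,F_{\hat x(t)}\bigl(N(t)/t,\hat P(t)\bigr).
\end{equation}
The algorithm stops at $\tau_\delta:=\inf\{t\ge K:\Lambda(t)\ge\beta(t,\delta)\}$,
where
\begin{equation}\label{eq:beta}
\beta(t,\delta):=\log\frac{\pi^2t^{2+2KM}}{\delta}+6KM\log(t+1).
\end{equation}
The sampling rule does not involve $\delta$. We let it run forever, so that all the
times $\tau_\delta$ are defined on one trajectory.

\section{Theoretical Guarantees}

Theorems~\ref{thm:correct} and~\ref{thm:opt} below are Theorems~3 and~4 of
\citet{SKKT26}, with one hypothesis weakened. Appendix~\ref{app:proofs} contains
the complete proofs.

\begin{assumption}[Positivity]\label{ass:pos}
$Q_x(o)>0$ for all $Q\in\mathcal P$, $x\in\mathcal X$, and $o\in\mathcal O$.
\end{assumption}

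The original uniform interior assumption asks for one $\varepsilon>0$ such that
$Q_x(z)\ge\varepsilon$ and $\varepsilon\le Q_x(1|z)\le1-\varepsilon$ throughout
$\mathcal P$. It gives $Q_x(o)\ge\varepsilon^2$, and hence
Assumption~\ref{ass:pos}. Positivity also allows classes that are not compact, such
as the class of all models with full support.

\begin{theorem}[$\delta$-correctness]\label{thm:correct}
Under Assumption~\ref{ass:pos}, for every $P\in\mathcal P$ and $\delta\in(0,1)$,
TaS-NDPO satisfies
\begin{equation}
\mathbb P_P\bigl(\tau_\delta<\infty,\ \hat x(\tau_\delta)\ne x^\star\bigr)\le\delta.
\end{equation}
\end{theorem}

The optimality theorem keeps the following hypothesis of the original.

\begin{assumption}[Unique characteristic allocation]\label{ass:alloc}
The supremum in \eqref{eq:char} is attained at exactly one point $w^\star$.
\end{assumption}

This forces $\Alt(x^\star)\ne\emptyset$, since otherwise every $w$ would attain the
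value $+\infty$. We need two lemmas.

\begin{lemma}[Exploration]\label{lem:explore}
Under Assumption~\ref{ass:pos}, almost surely $N_x(t)\to\infty$ for every arm $x$.
\end{lemma}

This corresponds to Lemma~1 of \citet{SKKT26}, and our proof is a shorter form of
their pigeonhole argument.

\begin{lemma}[Continuity of the information rate]\label{lem:cont}
Under Assumption~\ref{ass:pos}, if $\Alt(x)\ne\emptyset$, then $F_x$ is finite and
continuous on all of $\Sigma_K\times\mathcal S$.
\end{lemma}

The domain matters, because $\hat P(t)$ need not lie in $\mathcal P$.
\citet[Theorem~4]{DK19} proved an analogous statement for one-parameter exponential
families, using Berge's theorem and a variant of it. On a finite alphabet, removing
the entropy reduces the claim to an easy case of the theorem of \citet{GKR68} on
convex functions on polyhedra. We prove that case directly.

These lemmas lead to the main theorem.

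\begin{theorem}[Almost sure asymptotic optimality]\label{thm:opt}
Under Assumptions~\ref{ass:opt}, \ref{ass:pos}, and~\ref{ass:alloc}, TaS-NDPO
satisfies
\begin{equation}
\mathbb P_P\Bigl(\limsup_{\delta\to0}
\frac{\tau_\delta}{\kl(\delta,1-\delta)}\le T^\star(P)\Bigr)=1.
\end{equation}
\end{theorem}

\paragraph{Connection to earlier proofs.}
Like the original proof, ours follows the plan of \citet{GK16}: the estimates
converge, then the sampling proportions, then the normalized statistic.
Table~\ref{tab:compare} lists what is no longer needed to carry out this plan. The
limit-point argument in Step~1 of the proof of Theorem~\ref{thm:opt} is standard and
also appears in \citet{SKKT26}. The closest precedent for Step~2 is
\citet[Section~5]{YDK26}, who treat forced and tracking rounds together when forcing
acts on arm counts. Their device applies here because $m_x(t)$ is asymptotically
proportional to $N_x(t)$.

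\begin{table}[ht]
\centering
\small
\caption{Parts of the proof of \citet{SKKT26}, in their numbering, and what
replaces them.}
\label{tab:compare}
\begin{tabular}{p{0.55\linewidth}p{0.37\linewidth}}
\toprule
Original proof & This paper\\
\midrule
Compactness of the alternatives and Berge's theorem (Lemma~2), then a second
compactness argument on near-minimizers (Lemma~5)
& One monotonicity argument (Lemma~\ref{lem:cont})\\
\addlinespace
A count of the coverage and forcing rounds (Lemma~3)
& Not needed\\
\addlinespace
A time change to the unforced rounds, a perturbation estimate, and the cited
analysis of D-tracking (Lemma~4)
& Implication \eqref{eq:nopull} and an induction\\
\addlinespace
An implicit inequality, solved by Lemma~18 of \citet{GK16}
& A check at one deterministic time\\
\addlinespace
Two concentration bounds (Lemmas~6 and~7), a union bound over sample sizes, and
confidence sets
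& The likelihood identity \eqref{eq:types} and a union bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

We have proved the guarantees of TaS-NDPO from first principles, under a weaker
assumption on the model class. The only property of $\theta$ that we used is its
continuity at the true model. The proof therefore applies unchanged when $\theta$ is
replaced by another objective with this property, for example
$\sum_zQ_{x_0}(1|z)\,Q_x(z)$, which arises for the natural indirect effect. As in
the original theorem, the bound on $\tau_\delta$ is almost sure and presumes exact
optimization. We make no claim about $\mathbb E_P[\tau_\delta]$ or about approximate
solvers.

\appendix

\section{Proofs}\label{app:proofs}

For each arm $x$, draw in advance an i.i.d.\ sequence with law $P_x$, and let the
$k$th pull of $x$ reveal its $k$th term. By the strong law of large numbers for
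these $K$ sequences and Assumption~\ref{ass:pos}, there is an event $\mathcal E$ of
probability one on which, for every arm $x$,
\begin{equation}\label{eq:slln}
N_x(t)\to\infty
\quad\Longrightarrow\quad
\hat P_x(t)\to P_x
\ \text{ and }\
\frac{m_x(t)}{N_x(t)}\to p_x:=\min_zP_x(z)>0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:correct} ($\delta$-correctness)}

\begin{proof}
Let $n(t)$ be the table that records how often each pair
$(x,o)\in\mathcal X\times\mathcal O$ has occurred by time $t\ge K$. Fix a possible
value $n$ of this table. It determines the empirical model $R=\hat P(t)$ and the
number
\[
\ell(n):=\sum_{x,o}n_{x,o}\log\frac{R_x(o)}{P_x(o)}=\mathcal L_t(P).
\]
Each pull is a function of the past observations. So under any model
$Q\in\mathcal S$, the event $\{n(t)=n\}$ has probability
$b(n)\prod_{x,o}Q_x(o)^{n_{x,o}}$, where $b(n)$ is the number of sequences in
$\mathcal O^t$ that lead to $n$. Comparing $Q=P$ with $Q=R$ gives
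\begin{equation}\label{eq:types}
\mathbb P_P\bigl(n(t)=n\bigr)
=e^{-\ell(n)}\,\mathbb P_R\bigl(n(t)=n\bigr)\le e^{-\ell(n)} .
\end{equation}
If the algorithm stops at time $t$ with $\hat x(t)\ne x^\star$, then
$P\in\Alt(\hat x(t))$, and so $\ell(n(t))\ge\Lambda(t)\ge\beta(t,\delta)$. There are
at most $(t+1)^{2KM}$ tables at time $t$. By \eqref{eq:types} and \eqref{eq:beta},
the error probability is at most
\[
\sum_{t\ge K}(t+1)^{2KM}e^{-\beta(t,\delta)}
\le\sum_{t\ge1}\frac{\delta}{\pi^2t^2}\le\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}

\begin{proof}
Work on $\mathcal E$ and fix an arm $x$. Suppose that $C_x(t)\le c$ for all $t$.
Once $h(t)>c$, every round raises a counter whose value is at most $c$. This can
happen at most $K(c+1)$ times, a contradiction. So $x$ is the competitor infinitely
often.

Now suppose that $N_x(t)\le c$ for all $t$. At the infinitely many times $t$ with
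$x'(t+1)=x$ and $g(t)>c$, we have $x\in\mathcal D(t)$, so the arm $u=X_{t+1}$
satisfies $m_u(t)\le m_x(t)\le c$. Some arm $u$ is pulled at infinitely many of these
times. But then $m_u(t)\to\infty$ by \eqref{eq:slln}, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cont}}

\begin{proof}
For $v\in[0,\infty)^{\mathcal X\times\mathcal O}$, define the minimal cross-entropy
\[
G(v):=\inf_{Q\in\Alt(x)}\sum_{u,o}v_{u,o}\log\frac1{Q_u(o)} .
\]
This is an infimum of linear forms with finite nonnegative coefficients, so $G$ is
finite, nonnegative, and upper semicontinuous. If $v^k\to v$ and $0<\lambda<1$, then
for large $k$ we have $v^k\ge\lambda v$ in every coordinate, including those where
$v$ vanishes. Hence $G(v^k)\ge\lambda G(v)$ for large $k$, and $G$ is also lower
semicontinuous. The lemma follows because entropy is continuous and
\[
F_x(w,R)=G\bigl((w_uR_u(o))_{u,o}\bigr)-\sum_uw_uH(R_u).\qedhere
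\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt} (Almost sure asymptotic optimality)}

\begin{proof}
Fix a trajectory in $\mathcal E$ and write $F:=F_{x^\star}$. By
Lemma~\ref{lem:explore}, both limits in \eqref{eq:slln} hold for every arm. By
Lemma~\ref{lem:cont}, $F$ is finite and continuous.

\medskip\noindent\textbf{Step 1: The target converges.}
The map $R\mapsto\theta_R$ is continuous at $P$, since every $P_x(z)$ is positive.
By Assumption~\ref{ass:opt}, for large $t$ we therefore have $\hat x(t)=x^\star$, and
so $F(\hat w(t),\hat P(t))\ge F(w^\star,\hat P(t))$. Every limit point $w$ of
$\hat w(t)$ in the compact set $\Sigma_K$ thus satisfies $F(w,P)\ge F(w^\star,P)$.
Assumption~\ref{ass:alloc} gives $\hat w(t)\to w^\star$.

\medskip\noindent\textbf{Step 2: An over-sampled arm is not pulled.}
Fix an arm $x$ and $\eta>0$, and suppose that $X_{t+1}=x$ with $t$ large. If the
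pull is forced, then \eqref{eq:slln} gives
$N_x(t)\le2m_x(t)/p_x<2g(t)/p_x\le\eta t$. If it is a tracking pull, then
$N_x(t)\le t\,\hat w_x(t)$, because the numbers $t\,\hat w_u(t)-N_u(t)$ sum to zero
and $x$ has the largest one. So by Step~1 there is $t_0\ge K$ such that, for all
$t\ge t_0$,
\begin{equation}\label{eq:nopull}
X_{t+1}=x\quad\Longrightarrow\quad N_x(t)\le(w^\star_x+\eta)\,t .
\end{equation}
We have $N_x(t_0)\le t_0$, and $N_x$ grows only when $x$ is pulled, and then by one.
By induction, $N_x(t)\le t_0+(w^\star_x+\eta)\,t$ for all $t\ge t_0$. Hence
$\limsup_tN_x(t)/t\le w^\star_x$ for every $x$. Both $N(t)/t$ and $w^\star$ sum to
one, so $N(t)/t\to w^\star$.

\medskip\noindent\textbf{Step 3: The statistic crosses the threshold.}
By \eqref{eq:glr} and the continuity of $F$,
\[
\Lambda(t)/t\to F(w^\star,P)=1/T^\star(P).
\]
Take any real $c>T^\star(P)$; if there is none, the claim is trivial. Put
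$t_\delta:=\lceil c\log(1/\delta)\rceil$. Since
$\beta(t,\delta)=\log(1/\delta)+O(\log t)$, we have
$\beta(t_\delta,\delta)/t_\delta\to1/c<1/T^\star(P)$ as $\delta\to0$. For all small
$\delta$, it follows that $\Lambda(t_\delta)\ge\beta(t_\delta,\delta)$, and so
$\tau_\delta\le t_\delta$. As $\kl(\delta,1-\delta)\sim\log(1/\delta)$, we obtain
\[
\limsup_{\delta\to0}\frac{\tau_\delta}{\kl(\delta,1-\delta)}\le c .
\]
Letting $c\downarrow T^\star(P)$ completes the proof.
\end{proof}

\end{document}
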